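# Loading XOR into a Higher Order Network with Integer Weights is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiklicky showed that the loading problem is undecidable for networks of summing and multiplying units with integer weights. His reduction either pre-sets some weights or uses a training set which grows with the instance. We ask what happens if every weight is trainable and the task is fixed, so that the feed forward architecture is the only input.

For the task of exactly computing a Boolean function $f:\{0,1\}^n\to\{0,1\}$ we give a complete answer. The problem is solvable in polynomial time if $f$ is a constant, a conjunction of variables, $\neg x$, or $x\wedge\neg y$. For every other $f$, including OR and XOR, it is undecidable, even at bounded depth. A fixed task of two integer patterns is already undecidable, while a task of one pattern never is. In these results the architecture determines which summing units have a bias. If all of them have one, and the depth is unrestricted, the problem remains undecidable for almost all $f$.

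## 1 Introduction

The loading problem asks whether the weights of a given architecture can be chosen so that it performs a given task. Its classical versions are NP complete [11, 4]. With real weights it is complete for the existential theory of the reals for linear and ReLU units [1, 3], and undecidable if sine units are allowed [10]. Wiklicky [16, 17] proved it undecidable for higher order networks with integer weights. Shitov's theorem on rank three matrix completion [14] may be read as a similar result for linear networks with integer weights and partly specified outputs.

These reductions write the hard instance, at least in part, into the training data or into prescribed weights. Wiklicky's paper makes the trade between the two explicit. His first construction needs only the association $(1,\ldots,1)\mapsto 0$, but the coefficients of a diophantine equation are pre-set weights. He then makes these trainable, at the price of one more association per coefficient. Doron-Arad [7] obtains hardness for deep networks with a data set of fixed size, but there the instance prescribes finite sets of admissible weights.

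So is the wiring alone enough? Fix a small task, say the XOR of Minsky and Papert's perceptron debate, and make all weights trainable. One might expect the problem to become easy. There are only four equations, and most of a large network should be dispensable.

We show that, for Wiklicky's networks with integer weights, this expectation is right only for constants, conjunctions of variables, $\neg x$ and $x\wedge\neg y$ (Theorem 3). We also determine how many patterns undecidability requires: exactly two for integer data, and exactly three for Boolean data (Theorems 1 and 2). We know of no earlier undecidability result for feed forward networks in which the task is fixed and all weights are free.

## 2 The Loading Problem for a Fixed Task

We use the units of [16].

**Definition 1** *An* architecture *is a finite directed acyclic graph, possibly with parallel connections. Its sources are the input posts and a post carrying the constant 1. Every other vertex is a $\Sigma$-unit or a $\Pi$-unit, and one unit is the output. A* configuration *assigns an integer weight to every connection. A $\Sigma$-unit computes the sum, and a $\Pi$-unit the product, of its weighted incoming signals.*

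A $\Sigma$-unit has a *bias* if it is connected to the constant post. Fan-in is not restricted. A *task* $T$ is a finite list of integer input patterns, each with a required integer output. For each $T$ we consider the following problem.

**Decision Problem 1** ***Load(T)***
INSTANCE: An architecture.
QUESTION: Does some configuration give the required output on every pattern of $T$?

A Boolean function $f$ is identified with its table of values over $\{0,1\}$. Since configurations can be enumerated, Load($T$) is recursively enumerable. We call it *complete* if every recursively enumerable set is many-one reducible to it. Complete problems are undecidable.

The *value* of a unit is the vector of its outputs on the patterns. Values are added and multiplied coordinatewise. A value is *invertible* if every coordinate is $1$ or $-1$. Our constructions rest on the fact that a product of any number of values is invertible if and only if each factor is.

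Appending a $\Sigma$-unit to the output does not affect loadability, so we assume that the output is a $\Sigma$-unit.

**Lemma 1** *Any configuration can be changed, without changing the value of any $\Sigma$-unit, so that all connections into $\Pi$-units have weight 1.*

*Proof.* Make the change in topological order. By induction, the old value of each $\Pi$-unit is an integer multiple of its new value. The weights of the $\Sigma$-units absorb these multiples. ∎

From now on $\Pi$-units are plain products. We describe architectures by declarations

$$u\in\langle M_1,\ldots,M_r\rangle ,$$

where the $M_i$ are products of posts and earlier units. This introduces a $\Sigma$-unit $u$, whose value can be any integer combination of the $M_i$. Replacing the value of a post or a $\Sigma$-unit by its negative does not change the values available to later $\Sigma$-units. We use this without further comment.

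## 3 Hilbert's Tenth Problem

By introducing unknowns for intermediate results, every diophantine equation can be brought into the following form.

**Decision Problem 2** ***Hilbert's Tenth Problem***
INSTANCE: A finite system $D$ of equations of the forms $n_i=1$, $\;n_i+n_j=n_k$ and $n_in_j=n_k$.
QUESTION: Does $D$ have a solution in integers?

By the theorem of Davis, Putnam, Robinson and Matijasevich, this problem is complete [12, 6]. It is the only outside result which our proofs need. All architectures below are constructed effectively from $D$.

## 4 Networks With Two Training Patterns

In this section values lie in $\mathbb Z^2$. Write $[s]=(s,1)$. We start from three posts with the values

$$1=[1],\qquad d=(2,0),\qquad v=[3].$$

They lie in the ring $R=\{(p,q):p\equiv q \bmod 2\}$, and hence so does the value of every unit built on them.

Certain $\Sigma$-units will be called *tests*. They feed only into one $\Pi$-unit $Z$, the product of all tests. A test is *passed* if its value is invertible. Thus $Z$ is invertible exactly when all tests are passed.

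**Registers.** A *register* is a $\Sigma$-unit $w$ together with a test in $\langle w,d\rangle$. Since $w\in R$, this test can be passed exactly when $w=\pm[s]$ for an odd integer $s$. We then say that $w$ *holds* $s$. Products of registers and of the posts $1,v$ hold the corresponding products, and we name such units by the integers they hold. Three rules follow by looking at the second coordinate.

- (R1) A register in $\langle s,d^k\rangle$ can hold exactly the integers congruent to $s$ modulo $2^k$.
- (R2) A register in $\langle s,t\rangle$ can hold exactly the integers in $t+(s-t)\mathbb Z$.
- (R3) A test in $\langle s,t\rangle$ can be passed exactly when $t+(s-t)\mathbb Z$ contains $1$ or $-1$, that is, when $s-t$ divides $t-1$ or $t+1$.

**Constants.** Take a register $w\in\langle v,d^2\rangle$ and a further test in $\langle w\rangle$. Then $w$ must hold $-1$.

Next take a register $e\in\langle v,d^3\rangle$ and a test in $\langle e^2,v^3\rangle$. Here $e\equiv3 \bmod 8$, and $e^2-27$ must divide 26 or 28. So $e^2\le55$, which leaves $e=3$ and $e=-5$. Only $e=-5$ passes. We now have units holding $\pm1$, $\pm3$ and $25$.

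**Comparison.** To *compare* $s$ with $t$, add a test in $\langle s,t\rangle$, a register $r\in\langle s,t\rangle$, and a test in $\langle 3r^2,25\rangle$.

The last test requires $3r^2-25$ to divide 24 or 26. This gives $r^2\le17$, and it fails for $r^2=1$ and holds for $r^2=9$. So the comparison can be passed exactly when $t+(s-t)\mathbb Z$ contains one of $\pm1$ and one of $\pm3$. As $s$ and $t$ are odd, this is equivalent to

$$s-t\in\{\pm2,\pm4\}.$$

**Shifts and equations.** Apart from the auxiliary registers $r$, every register we use has a residue modulo 8 which is known when the architecture is built. The constants $\pm1,\pm3$ represent all odd residues. Given $s$, we can therefore use (R1) to introduce a register $t\equiv s+2 \bmod 8$. Comparing $s$ with $t$ forces $t=s+2$. If $s'\equiv s \bmod 8$, then comparing $s'$ with the same $t$ imposes exactly the equation $s'=s$.

**Midpoints.** Let $s\equiv t\equiv1 \bmod 16$. Introduce a register $m\equiv1 \bmod 8$ and impose

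$$(sm+2)(tm+2)=m^2(st+4)+4 .$$

Both sides are built from products and shifts, and both are $1$ modulo 8. The equation simplifies to $2m(s+t)=4m^2$. Since $m$ is odd, it says that $m=(s+t)/2$, and this number is indeed $1$ modulo 8. The identity is a variant of Julia Robinson's definition of addition from successor and multiplication [13].

**The system $D$.** Represent each unknown $n_i$ by a register $s_i=1+16n_i$ in $\langle 1,d^4\rangle$.

- For $n_i=1$, impose $s_i=17$, where 17 is obtained from 1 by shifts.
- For $n_i+n_j=n_k$, require the midpoint of $s_i$ and $s_j$ to equal the midpoint of $s_k$ and $1$.
- For $n_in_j=n_k$, note that $s_is_j$ represents $n_i+n_j+16n_in_j$. Introduce a new unknown $n_l$, impose $s_l=s_is_j$, and express $n_l=n_i+n_j+16n_k$ by additions with further unknowns.

This completes the construction of $Z$. Its depth does not depend on $D$, beyond an absolute bound.

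**Lemma 2** *Let $d=(2,0)$. If $v=[3]$, then $Z$ can be made invertible if and only if $D$ is solvable. If $v=[-3]$, then $Z$ cannot be made invertible.*

*Proof.* Let $v=[3]$. If all tests are passed, the registers $s_i$ represent a solution of $D$. Conversely, given a solution, the registers can be filled in topological order as described, and each test is passed by a choice of its own weights.

If $v=[-3]$, the register $e$ satisfies $e\equiv-3 \bmod 8$, and $e^2+27$ would have to divide 26 or 28. This is impossible. ∎

**Theorem 1** *Load(T) is complete for the task*

$$(2,3)\mapsto1,\qquad(0,1)\mapsto1 .$$

*It is decidable for every task with one pattern, and for every task with two patterns whose inputs and outputs are all 0 or 1.*

*Proof.* In the displayed task the two inputs have the values $d$ and $[3]$. An output in $\langle Z^2\rangle$ can be $(1,1)$ exactly when $Z$ is invertible, so Lemma 2 applies.

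For one pattern, label each post by its value, each $\Sigma$-unit by the gcd of the labels of its predecessors, and each $\Pi$-unit by their product. The value of a unit is always a multiple of its label, and all labels can be attained simultaneously. So the attainable outputs are the multiples of the output label.

For two Boolean patterns, we show that it suffices to solve the finite problem modulo 2. Given a solution modulo 2, read its values as vectors in $\{0,1\}^2\subset\mathbb Z^2$. This respects products. If a $\Sigma$-unit receives two different nonzero vectors, they generate $\mathbb Z^2$. Otherwise its value is zero or equals one of the vectors it receives. In both cases integer weights produce the value. ∎

For Boolean tasks we need a version in which one required output is zero. Start from the values $1$, $h=(1,0)$ and $g=(2,1)$. Put

$$d=hg,\qquad v\in\langle1,d\rangle ,$$

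build $Z$ on $1,d,v$, and let

$$F\in\langle g^3,\,v^2Z^4\rangle,\qquad P=vZF .$$

**Lemma 3** *$P$ can take a value $\pm(0,1)$ if and only if $D$ is solvable.*

*Proof.* Suppose $P=\pm(0,1)$. The second coordinates of $v$, $Z$ and $F$ are then $\pm1$. Since $v,Z\in R$, we have $v=\pm[s]$ and $Z=\pm[u]$ with $s,u$ odd. So the zero must come from $F$:

$$F=\alpha(8,1)+\beta(s^2u^4,1)=\pm(0,1).$$

This gives $\beta(8-s^2u^4)=\pm8$. The factor $8-s^2u^4$ is odd, so $s^2u^4$ is 7 or 9. Hence $s=\pm3$ and $u=\pm1$. Thus $Z$ is invertible, and Lemma 2 shows that $s=3$ and that $D$ is solvable.

Conversely, take $v=1+d$, make $Z$ invertible, and put $F=9g^3-8v^2Z^4=(0,1)$. ∎

## 5 Learning OR and XOR

Now there are two Boolean inputs $x,y$. We name the nonzero patterns

$$a=(1,0),\qquad b=(0,1),\qquad c=(1,1).$$

The data no longer contain the number 2, so the network must be forced to produce it. We send both inputs through one unit, as in the butterfly network of coding theory [2]. Put

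$$k\in\langle x,y\rangle,\qquad h=k^3,\qquad g\in\langle1,h\rangle ,$$

and build $P$ on $1,h,g$ as above. Consider the condition

$$P(a)=0,\qquad g(b)=0,\qquad P(c)=\pm1,\qquad g(c)=\pm1. \tag{$*$}$$

**Lemma 4** *Some configuration satisfies $(*)$ if and only if $D$ is solvable.*

*Proof.* In any configuration, $P$ and $g$ are integer polynomials in $h$. So $(*)$ implies $h(c)-h(a)=\pm1$ and $h(c)-h(b)=\pm1$. If two integer cubes differ by 1, one of them is zero. Thus $k(c)\ne0$ would give $k(a)=k(b)=0$, contradicting $k(c)=k(a)+k(b)$. It follows that $k(c)=0$ and $h=\pm(x-y)$.

The conditions on $g$ now give $g=\pm(1+x-y)$. On the two patterns $(a,c)$ we therefore have $h=\pm(1,0)$, $g=\pm(2,1)$ and $P=\pm(0,1)$. By Lemma 3, $D$ is solvable.

Conversely, choose $k=x-y$ and $g=1+h$, and apply Lemma 3. ∎

We next turn $(*)$ back into an invertibility condition. Take $w\in\langle x,y\rangle$, and let $U$ be the product of three $\Sigma$-units in

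$$\langle xw^2,y\rangle,\qquad\langle xP^2,w^2\rangle,\qquad\langle yg^2,w^2\rangle .$$

For the rest of this section, triples list the outputs at $a,b,c$.

**Lemma 5** *$U$ can be made invertible on $a,b,c$ if and only if $D$ is solvable.*

*Proof.* Suppose that all three factors are invertible. The first has the form $(\alpha w(a)^2,\ \beta,\ \alpha w(c)^2+\beta)$. So $\alpha,\beta,w(a)$ are $\pm1$, and $w(c)^2\in\{0,2\}$, which means $w(c)=0$.

The second then has the form $(\gamma P(a)^2+\delta,\ \delta w(b)^2,\ \gamma P(c)^2)$. So $\gamma,\delta,w(b),P(c)$ are $\pm1$, and $P(a)=0$ for the same reason. The third likewise gives $g(c)=\pm1$ and $g(b)=0$. Thus $(*)$ holds.

Conversely, assume $(*)$ and take $w=x-y$. With both weights equal to 1, each factor is $(1,1,1)$. Lemma 4 finishes the proof. ∎

For $t\in\mathbb Z$ let $\varphi_t=x+y+(t-2)xy$. This function vanishes at $(0,0)$ and is $(1,1,t)$ on $a,b,c$. In particular $\varphi_1$ is OR and $\varphi_0$ is XOR.

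**Lemma 6** *For each $t$ there is an architecture $N_t$ whose output vanishes at $(0,0)$ in every configuration, and which can compute $\varphi_t$ if and only if $D$ is solvable.*

*Proof.* For $t\neq0$, choose $l\ge1$ with $4^l>|t|$, take $G\in\langle x,y,xy\rangle$, and let the output be in $\langle U^{2l}G\rangle$. If the output is $\varphi_t$, then $U(a)$ and $U(b)$ divide 1 and $U(c)^{2l}$ divides $t$. So $U$ is invertible. Conversely, if $U$ is invertible, take $G=\varphi_t$.

For $t=0$ we must control which factor vanishes at $c$. Take

$$u\in\langle x,y\rangle,\quad A\in\langle xu,y\rangle,\quad B\in\langle yuU,x\rangle,\quad C\in\langle xU,y\rangle ,$$

with the output in $\langle A^2B^2C^2\rangle$. The values have the form

$$\begin{aligned}
A&=(\alpha u(a),\ \beta,\ \alpha u(c)+\beta),\\
B&=(\delta,\ \gamma u(b)U(b),\ \gamma u(c)U(c)+\delta),\\
C&=(\lambda U(a),\ \mu,\ \lambda U(c)+\mu).
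\end{aligned}$$

Suppose the output is XOR. Then every factor appearing in the first two coordinates is $\pm1$. Hence $u(c)=u(a)+u(b)$ is even, so $A(c)$ and $B(c)$ are odd. Therefore $C(c)=0$, which gives $U(c)=\pm1$. So $U$ is invertible.

Conversely, if $U$ is invertible, take $u=x-y$, $A=xu+y$, $B=yuU+x$ and $C=xU-U(c)\,y$. In both cases Lemma 5 applies. ∎

Thus we have proved

**Theorem 2** *Load(OR) and Load(XOR) are complete. They remain so if the pattern $(0,0)$ is dropped from the task.*

By Theorem 1, three Boolean patterns are the least possible. The constant post is not needed for Theorem 2. It can be replaced by the square of a unit in $\langle x,y,xy\rangle$ which is made a further factor of $U$.

**Corollary 1** *There is no computable function $W$ such that every architecture with $s$ connections which can compute XOR can do so with weights of absolute value at most $W(s)$.*

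Indeed, such a bound would allow an exhaustive search.

Two further kinds of function will be needed in the next section.

**Lemma 7** *Let $\psi$ be $xy(1-z)$, or a Boolean function of two variables with exactly one zero. There is an architecture which can compute $\psi$ if and only if $D$ is solvable.*

*Proof.* For $xy(1-z)$, let the output be in $\langle xP,\ zyg\rangle$. Neither $P$ nor $g$ depends on $z$. So we need $\lambda xP=xy$ and $\mu yg=-xy$ for some integers $\lambda,\mu$, and this is equivalent to $(*)$.

In the other case take $u_1\in\langle1,x\rangle$ and $u_2\in\langle1,y\rangle$, and feed $u_1^2,u_2^2$ into the inputs of $N_1$. The output is an integer polynomial in these two squares. Suppose it equals $\psi$. For some $y$, changing $x$ changes $\psi$ by $\pm1$. So the two values of $u_1^2$ differ by 1, and $u_1^2$ is $x$ or $1-x$. Likewise $u_2^2$ is $y$ or $1-y$.

Hence $(u_1^2,u_2^2)$ permutes $\{0,1\}^2$. The pattern sent to $(0,0)$ has output zero, so it is the only zero of $\psi$. Therefore $N_1$ computes OR. Conversely, if $N_1$ computes OR, suitable literals $u_1,u_2$ give $\psi$. ∎

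## 6 Learning Other Boolean Functions

Every integer valued function on $\{0,1\}^n$ has a unique expansion

$$f=\sum_S\kappa_S\,x^S,\qquad x^S=\prod_{i\in S}x_i,\qquad\kappa_S\in\mathbb Z .$$

Uniqueness also holds modulo 2.

We begin with the solvable cases. A *selection* is a configuration in which each $\Sigma$-unit has one incoming weight 1 and all others 0. Its output is the monomial $x^S$, where $S$ consists of the variables joined to the output by a path of nonzero weights. We call such paths *active* and such monomials *selectable*.

**Lemma 8** *If an architecture can compute $f$, then every monomial with an odd coefficient in $f$ is selectable. For fixed $S$, one can decide in polynomial time whether $x^S$ is selectable.*

*Proof.* Work modulo 2, and vary only the incoming weights of one $\Sigma$-unit. On each pattern the output is a function of the bit computed by that unit, and every function of one bit is affine. So the output is an affine function of these weights. It is therefore a linear combination of the outputs obtained when at most one of them is 1 and the rest are 0.

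Repeat this for every $\Sigma$-unit. Each resulting configuration outputs zero or a selectable monomial. The first claim follows from uniqueness of the expansion.

For the second claim, *prune* the architecture to $S$. Delete the variables outside $S$. Then repeatedly delete every $\Pi$-unit which has lost a predecessor and every $\Sigma$-unit which has lost all its predecessors. Under every selection, a deleted unit involves a deleted variable. So $x^S$ is selectable exactly when the pruned graph contains the output and paths to it from all variables of $S$, such that paths through the same $\Sigma$-unit enter it by the same connection.

Such paths are found by pebbling, as in Fortune, Hopcroft and Wyllie [8]. Put one pebble for each variable of $S$ on the output. At each step, take the occupied unit which is last in topological order and move all its pebbles to predecessors. If it is a $\Sigma$-unit, they must all use the same connection. No unit is treated twice, so the paths exist exactly when every pebble can reach its own variable. For fixed $S$ there are polynomially many positions. ∎

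**Lemma 9** *Let $m$ be $1$ or a variable $x$, and let $y$ be another variable. An architecture can compute $m(1-y)$ if and only if $m$ and $my$ are both selectable.*

*Proof.* Necessity is part of Lemma 8. For sufficiency, prune to the variables of $my$, and let $\sigma,\tau$ be selections with outputs $m,my$. We change $\sigma$ into $\tau$ one $\Sigma$-unit at a time, keeping the output in $\{m,my\}$.

For $m=1$ any order will do. For $m=x$, take a path from $x$ to the output which is active under $\tau$, and change its $\Sigma$-units first, starting at the end nearest to $x$. After each such change, the changed unit is joined to $x$ by an active path. A previously active path from $x$ to the output either avoids this unit or remains active from this unit onwards. So the output keeps the factor $x$. Once the whole chosen path is active, change the remaining units in any order.

At some step, say at the unit $u$, the output passes from $m$ to $my$. With all other choices fixed as at that step, the output is $Mu^l$ for a monomial $M$ and some $l\geq1$. Let $p,p'$ be the monomials at the two predecessors selected by $u$. All monomials are 0/1 valued, so $Mp=m$ and $Mp'=my$. Setting $u=p-p'$ gives

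$$M(p-p')^l=(Mp-Mp')^l=(m-my)^l=m(1-y).\qquad∎$$

**Theorem 3** *Let $f$ be a Boolean function. If $f$ is constant, a conjunction of variables, or of the form $\neg x$ or $x\wedge\neg y$, then Load(f) is solvable in polynomial time. Otherwise Load(f) is complete, even for architectures whose depth is bounded by an absolute constant.*

*Proof.* Every architecture can compute 0. By Lemma 8, a monomial (including 1) can be computed exactly when it is selectable. Together with Lemma 9 and the algorithm of Lemma 8, this proves the first statement.

For the second we use the following device. Suppose that the output of an architecture $N$ is always an integer combination of the monomials in a set $\mathcal M$. Add a new output $\Sigma$-unit, which receives $N$ and every monomial outside $\mathcal M$. By uniqueness of the expansion, the new architecture can compute $f$ exactly when $N$ can compute the *$\mathcal M$-part* $\sum_{x^S\in\mathcal M}\kappa_Sx^S$ of $f$.

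Let $f$ be none of the listed functions, and order $\mathcal S=\{S:\kappa_S\ne0\}$ by inclusion. For every set $V$ of variables, the sum $\sum_{S\subseteq V}\kappa_S$ is a value of $f$, and so is 0 or 1.

*Case 1: $\mathcal S$ is not a chain.* As long as the family has a least member, remove it. What remains has two different minimal members $S,S'$. The members of $\mathcal S$ strictly below either of them are exactly the removed ones. The coefficients of the removed members sum to some $\gamma\in\{0,1\}$. Hence

$$\kappa_S=\kappa_{S'}=1-2\gamma=\pm1 .$$

For $\mathcal M=\{x^S,x^{S'},x^{S\cup S'}\}$, the $\mathcal M$-part of $f$ is therefore $\pm\varphi_t(x^S,x^{S'})$ for some integer $t$. Feed $x^S$ and $x^{S'}$ into $N_t$. Since $N_t$ vanishes at $(0,0)$, its output is always a combination of $\mathcal M$. Since $S$ and $S'$ are incomparable, the pair $(x^S,x^{S'})$ takes all four Boolean values. Lemma 6 and the device give the reduction.

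*Case 2: $\mathcal S$ is a chain $S_0\subset\cdots\subset S_r$.* The coefficients then alternate $1,-1,1,\ldots$, and $r\ge1$ because $f$ is not a monomial. There are three possibilities.

- If $r\ge2$, put $X=x^{S_1\setminus S_0}$, $Y=x^{S_2\setminus S_1}$ and $\psi=1-X+XY$.
- If $r=1$ and $|S_1\setminus S_0|\ge2$, write $x^{S_1\setminus S_0}=XY$ with nonconstant monomials on disjoint variables, and put $\psi=1-XY$.
- Otherwise $f=x^{S_0}(1-z)$ for a variable $z$, and $|S_0|\ge2$ because $f$ is not listed.

In the first two situations take $\mathcal M=x^{S_0}\{1,X,Y,XY\}$. The $\mathcal M$-part of $f$ is $x^{S_0}\psi$, and $\psi$ has exactly one zero as a function of $X,Y$. Feed $X,Y$ into the architecture of Lemma 7, multiply its output by $x^{S_0}$, and apply the device. This is a reduction because $x^{S_0}$, $X$ and $Y$ involve disjoint sets of variables.

In the third situation write $x^{S_0}=XY$ with nonconstant monomials on disjoint variables. Then $f=XY(1-z)$, and Lemma 7 applies directly.

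Each construction adds only a bounded number of layers to $Z$. ∎

## 7 Networks With Biases

One may object that our architectures withhold the bias from many $\Sigma$-units. This matters, since a test with a bias is always passed. We now show that a larger, but still fixed, task can force all the unwanted biases to be zero.

Call an architecture *biased* if every $\Sigma$-unit has a bias. Let $o=x\vee y$, and put

$$f_1=f_5=o,\qquad f_2=1-o,\qquad f_3=f_4=(1-o)z .$$

Call a Boolean function $f$ *marked* if it has eight variables $x,y,z,r_1,\ldots,r_5$ such that, when all other variables are zero,

- $f=0$ if all $r_j$ are zero, and
- $f=f_j(x,y,z)$ if $r_j$ is the only nonzero one among $r_1,\ldots,r_5$.

This prescribes $f$ on 48 patterns.

List the $\Sigma$-units of $N_1$ in topological order as $u_j\in\langle M_{j1},M_{j2},\ldots\rangle$ for $j=1,\ldots,l$, with $u_l$ the output. Here each $M_{ji}$ is a product of posts and earlier $\Sigma$-units. We build a biased architecture by taking $\mu,\nu\in\langle1,x,y,xy\rangle$ and

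$$s_0=\nu z,\qquad u'_j\in\langle1,\ s_{j-1},\ \mu M'_{j1},\ \mu M'_{j2},\ldots\rangle,\qquad s_j=\nu\,(u'_j)^2 ,$$

where $M'_{ji}$ is $M_{ji}$ with each unit replaced by its primed copy. The idea is that the bit $z$ has to travel through all the units in turn. Put

$$O_1=\mu,\quad O_2=\nu,\quad O_3=s_l,\quad O_4=\nu z\,u'_1\cdots u'_l,\quad O_5=\mu u'_l .$$

The output $\Sigma$-unit receives $1$, the five products $r_jO_j$, and every monomial which contains at least two of the $r_j$ or a variable outside the eight.

**Theorem 4** *If $f$ or $1-f$ is marked, then Load(f) is complete for biased architectures of unrestricted depth. This covers all but a fraction at most $(1-2^{-47})^{\lfloor n/8\rfloor}$ of the Boolean functions of $n$ variables.*

*Proof.* The output has a bias, so the architecture can compute $f$ exactly when it can compute $1-f$. Assume that $f$ is marked. The extra monomials span exactly the integer functions which vanish on the 48 patterns. On these patterns, setting all $r_j=0$ forces the output bias to be zero. So $f$ can be computed exactly when $O_j=\pm f_j$ can be achieved for all $j$ at once.

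Suppose that $N_1$ computes OR. Take $\mu=o$ and $\nu=1-o$. Give $u'_j$ the bias 0, the weight 1 on $s_{j-1}$, and otherwise the weights of $u_j$. By induction,

$$u'_j=(1-o)z+o\,u_j,\qquad s_j=(1-o)z .$$

Hence $O_j=f_j$ for all $j$.

Conversely, suppose $O_j=\pm f_j$ for all $j$. Consider the patterns $p=(0,0,0)$ and $q=(0,0,1)$ of $(x,y,z)$. On them $\mu=0$ and $\nu$ is the constant $1$ or $-1$. Thus $u'_j=\beta_j+\lambda_js_{j-1}$ there, where $\beta_j$ is the bias. So $s_{j-1}(q)-s_{j-1}(p)$ divides $s_j(q)-s_j(p)$. The last of these differences is $\pm1$ by the condition on $O_3$, and hence all of them are. It follows that

$$\{u'_j(p)^2,\ u'_j(q)^2\}=\{0,1\}\qquad\text{for every } j .$$

The condition on $O_4$ gives $u'_j(q)=\pm1$, so $u'_j(p)=0$. Then $s_0(p)=\cdots=s_l(p)=0$, and $\beta_j=u'_j(p)=0$ for every $j$.

On the patterns with $o=1$, all $s_j$ vanish and $\mu$ is the constant $1$ or $-1$. There the $u'_j$ are thus the values of a configuration of $N_1$. By the condition on $O_5$, this configuration computes OR up to sign. Lemma 6 completes the reduction.

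Finally, choose $f$ uniformly at random, and replace it by $1-f$ if $f(0,\ldots,0)=1$. Take $\lfloor n/8\rfloor$ disjoint blocks of eight variables. Each block prescribes 47 further values, and different blocks concern different patterns. This gives the stated fraction. ∎

## 8 Conclusions

For higher order networks with integer weights, undecidability needs neither pre-set weights nor a growing training set. The wiring can carry the whole instance, and among Boolean functions only those listed in Theorem 3 escape. The boundary is narrow: $x\wedge\neg y$ and $x\wedge y\wedge z$ give polynomial time problems, while $x\wedge y\wedge\neg z$ gives an undecidable one.

These are worst case results, and they depend on the weights being integers. Over the integers, the single equation $t_1\cdots t_r=1$ imposes a condition on every factor. With real weights the feed forward problem is decidable by Tarski's theorem [15], indeed in polynomial space [5].

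We leave two questions open. The first is the exact classification for biased architectures, including the case of XOR. The second is the classification of tasks which, as in Judd's setting [11, 9], specify a Boolean function on only some of its patterns.

## References

[1] Mikkel Abrahamsen, Linda Kleist, and Tillmann Miltzow. Training neural networks is $\exists\mathbb R$-complete. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2102.09798.

[2] Rudolf Ahlswede, Ning Cai, Shuo-Yen Robert Li, and Raymond W. Yeung. Network information flow. *IEEE Transactions on Information Theory*, 46:1204–1216, 2000.

[3] Daniel Bertschinger, Christoph Hertrich, Paul Jungeblut, Tillmann Miltzow, and Simon Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. In *Advances in Neural Information Processing Systems 36*, 2023. arXiv:2204.01368.

[4] Avrim L. Blum and Ronald L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.

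[5] John Canny. Some algebraic and geometric computations in PSPACE. In *Symposium on Theory of Computing (STOC '88)*, 1988.

[6] Martin Davis. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly*, 80:233–269, 1973.

[7] Ilan Doron-Arad. On the hardness of training deep neural networks discretely. In *AAAI Conference on Artificial Intelligence*, 2025. arXiv:2412.13057.

[8] Steven Fortune, John Hopcroft, and James Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

[9] J. Stephen Judd. On the complexity of loading shallow neural networks. *Journal of Complexity*, 4:177–192, 1988.

[10] Teemu Hankala, Miika Hannula, Juha Kontinen, and Jonni Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833, 2023.

[11] J. Stephen Judd. *Neural Network Design and the Complexity of Learning.* MIT Press, Cambridge, Massachusetts, 1990.

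[12] Yuri Matijasevich. Enumerable sets are diophantine. *Doklady Akademii Nauk SSSR*, 191:279–282, 1970.

[13] Julia Robinson. Definability and decision problems in arithmetic. *Journal of Symbolic Logic*, 14:98–114, 1949.

[14] Yaroslav Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

[15] Alfred Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, Berkeley, 1951.

[16] Herbert Wiklicky. The neural network loading problem is undecidable. In *Computational Learning Theory: EuroCOLT '93*. Oxford University Press, 1994.

[17] Herbert Wiklicky. On the non-existence of a universal learning algorithm for recurrent neural networks. In *Advances in Neural Information Processing Systems 6 (NIPS 1993)*, pages 431–436.
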